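\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[How many dividend barriers?]{How Many Dividend Barriers Does an Insurance Group with Default Risk Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Brownian model of Jin, Liao, Yang and Yu, each of $N$ subsidiaries optimally pays dividends at a barrier that depends on the default state, so it may use $2^{N-1}$ different levels. We bound the worst-case loss when each subsidiary may use only $K$ levels. If defaults are contagious, one constant barrier per subsidiary earns at least $5/9$ of the optimal value, and an example with two subsidiaries shows that $0.573$ cannot be guaranteed. With $K$ levels, the worst relative loss over contagious groups of all sizes has exact order $K^{-2}$. For arbitrary positive default intensities the answer is governed by $M=\min\{2^{N-1},\log^*(1/\delta)\}$, where $\log^*$ is the iterated logarithm and $\delta$ bounds the normalized discount rates from below. As $M\to\infty$, the worst-case fraction earned with $K\le M$ levels lies between $(1-o(1))\max\{1,K-1\}/M$ and $(1+o(1))K/M$.
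\end{abstract}

\maketitle

\section{Introduction}

Much of the appeal of a dividend barrier is that one number describes the whole policy. The problem of maximizing discounted dividends until ruin goes back to \cite{DF}, and a constant barrier solves it when the surplus is a Brownian motion with drift, see \cite{AT}. In a randomly switching environment the barrier has to follow the regime, see \cite{SC,JP,FSZ}. The policy then becomes a table with one entry per regime.

This table is especially large for an insurance group. Jin, Liao, Yang and Yu \cite{JLYY} consider $N$ subsidiaries whose default intensities depend on which subsidiaries have already defaulted. They prove that each survivor should reflect its surplus at a barrier determined by the default state, so that its table has $2^{N-1}$ entries. For $N=2$ they also prove that a default lowers the barrier of the survivor. Reinsurance and risk sharing are added to the model in \cite{QJL1,QJL2}.

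These works identify an optimal policy, but they do not say how much of its complexity is needed. The cost of other simplifications has been studied, for example discrete payment dates in \cite{KRS} and the use of a diffusion barrier for a jump model in \cite{CY}. We know of no bound on the cost of limiting the number of levels in the model of \cite{JLYY}. This paper gives upper and lower bounds of matching order. Under contagion, about $\eps^{-1/2}$ levels are enough for a relative loss $\eps$, whatever the size of the group, and some groups need that many. If a default may also lower the intensities of survivors, the optimality theorem of \cite{JLYY} still holds, but no fixed number of levels guarantees any positive fraction of the value. The number needed then grows like the iterated logarithm of the inverse discount rate, until it reaches the order $2^{N-1}$.

The closest results that we know concern prophet inequalities for i.i.d.\ rewards with a random horizon. One threshold earns half of the prophet's value if the horizon has an increasing hazard rate, and no constant fraction is possible for general horizons \cite{ABGMW}. Larger ageing classes are treated in \cite{GMS}. From this literature, see also \cite{HKS}, we borrow the comparison with a prophet who knows the horizon, and the idea of a hard instance in which many time scales contribute equally. We also use the link between dividends and optimal stopping of a reflected Brownian motion, due to De Angelis and Ekstr\"om \cite{DE}, and the ageing property of monotone Markov chains, due to Brown and Chaganty \cite{BC}.

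Our arguments have three parts. Firstly, contagion makes the lifetime of a subsidiary age. Together with a quasi-stationary estimate, this locates the worst-case performance of a constant barrier in the interval $[5/9,0.573)$. Secondly, contagion gives a quantitative form of smooth fit that is uniform in $N$ and in the intensities, and this yields the rate $K^{-2}$. Thirdly, a large barrier $\beta$ works well for all lifetimes between roughly $\beta$ and $e^\beta$. A tower of exponentials therefore covers all time scales, and a default chain whose holding times form such a tower needs a separate level for each of them.

Section \ref{s2} gives the model and the main theorems. Section \ref{s3} collects estimates for one subsidiary. Sections \ref{s4} and \ref{s5} treat contagious and general intensities, and Section \ref{s6} completes the proofs. One elementary inequality is verified in Appendix \ref{app}.

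\section{Model Formulation}\label{s2}

We use the model of \cite{JLYY} with $N\ge2$ subsidiaries. Before dividends and default, subsidiary $i$ has the surplus
\[
\hat X_i(t)=x_i+a_it-b_iW_i(t),\qquad x_i\ge0,\quad a_i,b_i>0,
\]
where the Brownian motions $W_i$ may be correlated. The default indicator $\mathbf Z$ is a Markov chain on $\{0,1\}^N$ that starts at $\mathbf 0$ and is independent of the $W_i$. Its $i$-th coordinate jumps from $0$ to $1$ at rate $\lambda_i(\mathbf Z(t))>0$ and never returns. We call the group \emph{contagious} if
\begin{equation}\label{con}
\lambda_i(\mathbf z)\le\lambda_i(\mathbf z')\quad\text{whenever }\mathbf z\le\mathbf z'\text{ coordinatewise and }z_i'=0.
\end{equation}

The cumulative dividend $D_i$ is adapted, nondecreasing and right-continuous, with $D_i(0-)=0$, and a payment cannot exceed the current surplus. Payments stop when $\hat X_i-D_i$ reaches zero, and nothing is paid at or after the default of subsidiary $i$. For weights $\alpha_i>0$ and a discount rate $r>0$, the optimal value is
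\[
f(\mathbf x):=\sup_{\mathbf D}\E\sum_{i=1}^N\alpha_i\int_{[0,\infty)}e^{-rt}\,dD_i(t).
\]

A \emph{barrier strategy} is given by maps $\beta_i:\{\mathbf z:z_i=0\}\to[0,\infty)$. Until ruin or default it pays
\[
D_i(t)=\sup_{0\le u\le t}\big(\hat X_i(u)-\beta_i(\mathbf Z(u))\big)^+.
\]
It has \emph{$K$ levels} if each $\beta_i$ takes at most $K$ values. Let $f_K(\mathbf x)$ be the supremum of the objective over such strategies. The maps may depend on $\mathbf x$ and on all model parameters. The main theorem of \cite{JLYY} gives $f_K=f$ for $K=2^{N-1}$.

We study two worst-case ratios. Let $\Gamma_K$ be the infimum of $f_K(\mathbf x)/f(\mathbf x)$ over all $\mathbf x\ne\mathbf0$ and all contagious groups of any size. For $0<\delta<1$, let $\Gamma_K(N,\delta)$ be the same infimum over all groups of size $N$, contagious or not, whose normalized discount rates satisfy
\[
\delta_i:=\frac{rb_i^2}{2a_i^2}\ge\delta,\qquad i=1,\dots,N.
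\]
Finally, $\log^*y$ is the least integer $n\ge0$ with $y\le\exp^{(n)}(1)$, where $\exp^{(n)}$ is the $n$-fold iterate of the exponential function.

The following two theorems are our main results. They are proved in Section \ref{s6}.

\begin{thm}[Contagious intensities]\label{T1}
\leavevmode
\begin{enumerate}
\item[(i)] We have $5/9\le\Gamma_1<0.573$. The lower bound is achieved by constant barriers that do not depend on $\mathbf x$. The upper bound holds already for groups with $N=2$.
\item[(ii)] There is an absolute constant $c>0$ such that, for all $K\ge1$,
\[
\frac{c}{K^2}\le1-\Gamma_K\le\frac{400}{K^2}.
\]
A group with $N=2K+1$ gives the left inequality.
\end{enumerate}
\end{thm}

\begin{thm}[General intensities]\label{T2}
Put $\Lambda:=\log^*(1/\delta)$ and $M:=\min\{2^{N-1},\Lambda\}$.
\begin{enumerate}
\item[(i)] As $M\to\infty$, uniformly in $N$, $\delta$ and $1\le K\le M$,
\[
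(1-o(1))\frac{\max\{1,K-1\}}{M}\le\Gamma_K(N,\delta)\le(1+o(1))\frac KM.
\]
\item[(ii)] If $0<\eps\le1/9$ and $K\ge\Lambda+3\eps^{-1}\log(1/\eps)+2$, then $\Gamma_K(N,\delta)\ge1-7\eps$ for every $N$.
\item[(iii)] For fixed $N$ and $1\le K\le2^{N-1}$,
\[
\frac{K-1}{2^{N-1}-1}\le\lim_{\delta\downarrow0}\Gamma_K(N,\delta)\le\frac K{2^{N-1}}.
\]
\end{enumerate}
\end{thm}

Part (iii) says that without \eqref{con} each of the $2^{N-1}$ levels can carry an equal share of the value.

\section{Analysis of the Value Function: One Subsidiary}\label{s3}

\subsection{\textit{Normalization}}
The dividends of one subsidiary affect neither $\mathbf Z$ nor the other surpluses. Hence $f$ and $f_K$ are weighted sums of the corresponding values for single subsidiaries. Fix a subsidiary $i$, and measure money in units of $b_i^2/(2a_i)$ and time in units of $b_i^2/(2a_i^2)$. Its free surplus becomes $\hat X_t=x+t+\sqrt2W_t$, and the discount rate becomes $\delta_i$. We treat discounting as killing at an independent exponential time.

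The default state of the other subsidiaries is then a chain $Z$ on $E=\{0,1\}^{N-1}$, independent of $W$. It jumps from $z$ to $z^l$, the state in which $l$ has also defaulted, at a rate $\mu_l(z)>0$. It is killed at a rate $q(z)>\delta_i$, which is $\delta_i$ plus the rescaled default intensity of $i$. Let $T$ be the killing time. Functions of $Z_t$ are set to zero for $t\ge T$. We write
\[
\G u(z):=\sum_{l:z_l=0}\mu_l(z)\big(u(z^l)-u(z)\big)-q(z)u(z),\qquad\A u:=u''+u'+\G u,
\]
where primes denote derivatives in the surplus. The optimal value is $V(x,z):=\sup_D\E D(T-)$, and $U^\beta(x,z)$ is the value of a barrier map $\beta$. We omit $z$ when $z=0$. The controlled surplus is $X$ and its ruin time is $\tau$.

For a contagious group, $q$ and the $\mu_l$ are nondecreasing in $z$. We then call the chain \emph{monotone}. Conversely, every chain with $q>\delta>0$ comes from a group with $a_l=1$, $b_l=\sqrt2$ and $r=\delta$ in which the other subsidiaries have zero initial surplus. The group can be taken contagious if the chain is monotone. It therefore suffices to compare $U^\beta(x)$ with $V(x)$.

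We use the following result from \cite[Theorem 2.1, Proposition 3.4 and Theorem 4.3]{JLYY}.

\begin{prop}\label{src}
Each $V(\cdot,z)$ is concave and $C^2$, with $V(0,z)=0$, $V'\ge1$ and $\A V\le0$. There is $m(z)\in(0,\infty)$ such that $\A V(x,z)=0$ for $x\le m(z)$ and $V'(x,z)=1$ for $x\ge m(z)$. Moreover $U^m=V$.
\end{prop}

We take $m(z)$ to be the smallest point at which $V'(\cdot,z)=1$.

\begin{rem}
The proof in \cite{JLYY} does not use \eqref{con}. We note one harmless correction, in the notation of that paper. The limit of the auxiliary function $q$ in its Lemma 3.3 is $\theta_1(\gamma-h'(\infty)/\mu)$ rather than $+\infty$. Only positivity of the limit is needed, and this holds in every application because $\mu-h'(\infty)/\gamma=r+\lambda_i(\mathbf z)$.
\end{rem}

If $q$ is a constant $\kappa=\theta(1+\theta)$ with $\theta>0$, we are in the classical problem \cite{AT}. Its barrier $m^\circ(\kappa)$ and value $V^\circ_\kappa$ satisfy
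\begin{equation}\label{classic}
e^{m^\circ(\kappa)/2}=(V_\kappa^\circ)'(0)=(1+1/\theta)^{1/(1+2\theta)}\le1+1/\kappa,
\end{equation}
where the last step follows from Bernoulli's inequality.

\subsection{\textit{Auxiliary Results}}
Put
\[
s(x):=1-e^{-x},\qquad k(z):=V'(0,z),\qquad j:=V''+V'.
\]
Let $X^0$ be $\hat X$ absorbed at its first zero $\tau^0$. Then $s(X^0)$ is a bounded martingale.

We shall use a minimum principle. If a function $d(x,z)$ attains a negative minimum, jointly in $(x,z)$, at a point where $x$ is interior and $d$ is $C^2$, then $\A d\ge-qd>0$ at that point.

\begin{lem}\label{shape}
We have $0\le j\le1$. Consequently $V(x,z)\ge k(z)s(x)$ and $V'(x,z)\le1+k(z)e^{-x}$ for all $x\ge0$, and $V'(x,z)\le e^{m(z)-x}$ for $x\le m(z)$.
\end{lem}

\begin{proof}
On $[0,m(z)]$ we have $j=-\G V$. Thus $j$ is $C^2$ there, $\A j=0$ and $j(0,z)=0$. Also $j=1$ on $[m(z),\infty)$. The minimum principle for $j$ and $1-j$ gives $0\le j\le1$. Hence $e^xV'$ is nondecreasing and $e^x(V'-1)$ is nonincreasing, which gives the three bounds.
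\end{proof}

In the next lemma, $\int(V'-1)\circ dD$ denotes $\int(V'(X_t,Z_t)-1)\,dD^c(t)$ plus the sum of $\int_{X_t}^{X_{t-}}(V'(y,Z_t)-1)\,dy$ over all lump payments. Here $D^c$ is the continuous part of $D$.

\begin{lem}\label{gap}
For every barrier map $\beta$,
\begin{equation}\label{gapid}
V(x)-U^\beta(x)=\E\int_{[0,T)}(V'-1)\circ dD+\E\int_0^{T\wedge\tau}(-\A V)(X_t,Z_t)\,dt,
\end{equation}
and both integrands are nonnegative. If $V'(\beta(z),z)\le1+\eta$ for all $z$, then
\begin{equation}\label{gapineq}
V(x)\le(1+\eta)U^\beta(x)+s(x)\,\E\big[1+\beta(Z_{T-});\ \beta(Z_{T-})>m(Z_{T-})\big].
\end{equation}
\end{lem}

\begin{proof}
The identity is It\^o's formula for $V(X_t,Z_t)$, which vanishes at $T\wedge\tau$. The martingale terms have mean zero because $X$ is bounded and $\E T<\infty$.

In state $z$ every payment is made at a surplus of at least $\beta(z)$. By concavity, the first term of \eqref{gapid} is at most $\eta U^\beta(x)$. For $y>m(z)$ we have
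\begin{equation}\label{slack}
(-\A V)'(y,z)=q(z)-\sum_l\mu_l(z)\big(V'(y,z^l)-1\big)\le q(z).
\end{equation}
Thus $-\A V(y,z)\le q(z)(y-m(z))^+$. With $\beta=\beta(Z_t)$, the concavity of $s$ and the inequality $\beta\le(1+\beta)s(\beta)$ give $X_t\le X^0_t\wedge\beta\le(1+\beta)s(X^0_t)$. Now $X^0$ is independent of $Z$ and $\E s(X^0_t)=s(x)$. Since $\E\int_0^Tq(Z_t)u(Z_t)\,dt=\E u(Z_{T-})$ for every function $u$, we obtain \eqref{gapineq}.
\end{proof}

Following \cite{DE}, we describe derivatives through a reflected process. Let
\[
L_t:=\max_{u\le t}(u+\sqrt2W_u),\qquad Y_t:=(y\vee L_t)-t-\sqrt2W_t.
\]
The process $Y$ starts at $y$, has generator $\partial^2-\partial$ and is reflected at zero. We write $\Pp_y$ for its law and $H_\beta$ for its hitting time of $\beta$. By time reversal $\Pp_0(Y_t>u)\le e^{-u}$, so $\E L_t\le t+1$. It\^o's formula gives $\E_ye^{Y_t}=e^y+\E(L_t-y)^+$. For $\kappa=\theta(1+\theta)$ and $y\le\beta$,
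\[
\E_ye^{-\kappa H_\beta}=\frac{\phi_\kappa(y)}{\phi_\kappa(\beta)},\qquad\phi_\kappa(y):=\frac{\theta e^{(1+\theta)y}+(1+\theta)e^{-\theta y}}{1+2\theta}.
\]
In particular $\phi_\kappa(y)$ is nondecreasing in $\kappa$. At an independent exponential time of rate $\kappa$, the maximum $L$ is exponential with mean $1/\theta$.

\begin{lem}\label{rep}
For a constant barrier $\beta$, put $v_\beta(y):=e^\beta\Pp_y(H_\beta<T)$ if $y<\beta$, and $v_\beta(y):=e^y$ if $y\ge\beta$. Put $w(y):=\E_ye^{Y_T}=e^y+\E(L_T-y)^+$. Then
\[
U^\beta(x)=\int_0^xe^{-y}v_\beta(y)\,dy,\qquad V(x)\le\int_0^xe^{-y}w(y)\,dy\le2x+s(x)\E T.
\]
\end{lem}

\begin{proof}
Every strategy satisfies $D(T-)\le\hat X_{T\wedge\tau}$ and $\tau\le\tau^0$. Wald's identity therefore gives $V(x)\le x+\E[T\wedge\tau^0]$. We show that this bound equals $\int_0^xe^{-y}w(y)\,dy$, together with the formula for $U^\beta$, which is trivial for $\beta=0$.

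Suppose first that $T$ is exponential with rate $\kappa$. On $[0,\beta]$ the function $U=U^\beta$ solves $U''+U'=\kappa U$ with $U(0)=0$ and $U'(\beta)=1$. Hence $e^yU'(y)=e^\beta\phi_\kappa(y)/\phi_\kappa(\beta)=v_\beta(y)$. Also
\begin{equation}\label{prophet}
x+\E[T\wedge\tau^0]=x+\frac{1-e^{-(1+\theta)x}}{\kappa},
\end{equation}
whose derivative is $e^{-x}(e^x+e^{-\theta x}/\theta)=e^{-x}w(x)$.

For fixed $x$, each side of the two identities is the expectation of a continuous function of $T$ with at most linear growth. Uniqueness of Laplace transforms extends the identities to general $T$. The last inequality follows from $w(y)\le e^y+1+\E T$.
\end{proof}

\section{Analysis of Barrier Levels: Contagious Intensities}\label{s4}

All chains in this section are monotone.

\subsection{\textit{Monotonicity and Ageing}}
If $z\le z'$, driving two chains by common Poisson clocks gives copies $Z\le Z'$ started at $z$ and $z'$, with lifetimes $T\ge T'$. The first lemma includes the extension of \cite[Corollary 3.5]{JLYY} to every $N$.

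\begin{lem}\label{mono}
If $z\le z'$, then $V'(\cdot,z')\le V'(\cdot,z)$, and hence $m(z')\le m(z)$ and $k(z')\le k(z)$. Moreover $q(z)\le1/(e^{m(z)/2}-1)$.
\end{lem}

\begin{proof}
The function $g(y,z):=e^yV'(y,z)\ge e^y$ is $C^1$ and piecewise $C^2$. It satisfies $g'(0,z)=j(0,z)=0$ and $g''-g'+\G g=e^y(\A V)'$. The right side vanishes below $m(z)$. It is nonpositive above $m(z)$, because there $\A V$ is concave, nonpositive and zero at $m(z)$.

Thus $g(Y_t,Z_t)$ is a nonnegative supermartingale. It is a bounded martingale up to the first time $\sigma$ at which $Y_t\ge m(Z_t)$. It follows that $g(y,z)\ge\E_y[e^{Y_\nu};\nu<T]$ for every stopping time $\nu$, with equality for $\nu=\sigma$. In the coupling, let $\sigma'$ be this optimal time for $Z'$. Then
\[
g(y,z')=\E_y[e^{Y_{\sigma'}};\sigma'<T']\le\E_y[e^{Y_{\sigma'}};\sigma'<T]\le g(y,z).
\]
The lifetime from $z$ is also dominated by an exponential time of rate $q(z)$. The same argument gives $m(z)\le m^\circ(q(z))$, and \eqref{classic} yields the last claim.
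\end{proof}

The next lemma is a case of the theorem of \cite{BC}. We include a short proof.

\begin{lem}\label{ifra}
Let $S(t):=\Pp(T>t)$. Then $t^{-1}\log S(t)$ is nonincreasing. In particular,
\begin{equation}\label{nbu}
S(t+t')\le S(t)S(t').
\end{equation}
\end{lem}

\begin{proof}
Let $S(t,z)$ be the survival function from $z$. It solves $\partial_tS=\G S$ and is nonincreasing in $z$. The function $F:=S\log S-t\,\partial_tS$ vanishes at $t=0$, and
\[
(\partial_t-\G)F(t,z)=\sum_l\mu_l(z)S(t,z^l)\log\frac{S(t,z)}{S(t,z^l)}\ge0.
\]
Duhamel's formula gives $F\ge0$. Hence $\partial_t(t^{-1}\log S)=-F/(t^2S)\le0$.
\end{proof}

We also need two facts about $Y$ killed at $\beta>0$. Let $h_y$ be the density of $H_\beta$ under $\Pp_y$. Let $\gamma>0$ and $\varphi$ be the principal eigenvalue and eigenfunction, so that
\[
\varphi''-\varphi'=-\gamma\varphi,\qquad\varphi(0)=1,\quad\varphi'(0)=0,\quad\varphi(\beta)=0,\quad\varphi>0\text{ on }[0,\beta).
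\]
Put $Q_\beta:=\int_0^\beta\varphi(u)\,du\big/\int_0^\beta e^{-u}\varphi(u)\,du$, which is less than $e^\beta$.

\begin{lem}\label{tp}
For $0\le y<\beta$ the ratio $h_y(t)/h_0(t)$ is nonincreasing in $t$. Moreover $\E_0[e^{Y_t}\mid H_\beta>t]\le Q_\beta$ for all $t>0$.
\end{lem}

\begin{proof}
Let $p_t(y,u)$ be the transition density of the killed process. By \cite{KM}, the $2\times2$ minors of the transition density of a one-dimensional diffusion are nonnegative. Thus $p_t(y,u)/p_t(0,u)$ is nondecreasing in $u$. Its limit as $u\uparrow\beta$ is $h_y(t)/h_0(t)$, since $h_y(t)=-\partial_up_t(y,\beta)>0$. Hence
\[
h_y(t+t')=\int_0^\beta p_t(y,u)h_u(t')\,du\le\frac{h_y(t)}{h_0(t)}\,h_0(t+t').
\]
Next, $\int_0^\beta e^{-y}\varphi(y)p_t(y,u)\,dy=e^{-\gamma t}e^{-u}\varphi(u)$, so $e^{-u}\varphi(u)/p_t(0,u)$ is nondecreasing in $u$. The law with density proportional to $e^{-u}\varphi(u)$ therefore stochastically dominates the conditional law of $Y_t$.
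\end{proof}

\subsection{\textit{Main Results for One Level}}

\begin{prop}\label{static}
There is a constant barrier $\beta$, depending only on $\ell:=\E L_T$, such that $U^\beta(x)\ge\frac59V(x)$ for all $x\ge0$.
\end{prop}

\begin{proof}
\emph{Step 1: a bound on $w$.} The passage times of $L$ have independent and stationary increments. By \eqref{nbu}, $\Pp(L_T>y+u)\le\Pp(L_T>y)\Pp(L_T>u)$. Integration in $u$ shows that $R(y):=\E(L_T-y)^+$ satisfies $R\le-\ell R'$. Since $R(0)=\ell$,
\[
w(y)\le\bar w(y):=e^y+\ell e^{-y/\ell}.
\]
By Lemma \ref{rep} it suffices to find $\beta$ with $v_\beta\ge\frac59\bar w$. If $\ell\le4/5$, then $\beta=0$ works. Assume from now on that $\ell>4/5$.

\emph{Step 2: the point $y=0$.} Let $\beta>0$ and $p:=\Pp_0(H_\beta<T)$. Given $H_\beta=t<T$, the residual time $T-t$ is stochastically smaller than $T$ by \eqref{nbu}. Also $\E_\beta e^{Y_t}$ increases in $t$. With Lemma \ref{tp} this gives
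\[
1+\ell=\E_0e^{Y_T}\le p\,\bar w(\beta)+(1-p)Q_\beta.
\]
Solving for $p$, we obtain
\begin{equation}\label{Phi}
\frac{v_\beta(0)}{1+\ell}\ge\Phi(\ell,\beta):=\frac{e^\beta(1+\ell-Q_\beta)}{(1+\ell)(e^\beta-Q_\beta+\ell e^{-\beta/\ell})}.
\end{equation}
Appendix \ref{app} gives an explicit $\beta=\beta(\ell)>0$ with
\begin{equation}\label{num}
\Phi(\ell,\beta)\ge5/9.
\end{equation}

\emph{Step 3: general $y$.} Put $\theta=1/\ell$ and $\kappa=\theta(1+\theta)$. An exponential lifetime of rate $\kappa$ has the same value of $\ell$, so Step 2 applies to it and gives $e^\beta/\phi_\kappa(\beta)\ge\frac59(1+\ell)$. Choose $\kappa'\ge\kappa$ with $e^\beta/\phi_{\kappa'}(\beta)=\frac59(1+\ell)$. Step 2 for $T$ then reads
\[
\int_0^\infty\big(S(t)-e^{-\kappa't}\big)h_0(t)\,dt\ge0.
\]
By Lemma \ref{ifra} and this inequality, the bracket is either nonnegative everywhere, or nonnegative before some $t_*\in(0,\infty)$ and nonpositive after it. In the second case, Lemma \ref{tp} shows that its integral against $h_y$ is at least $h_y(t_*)/h_0(t_*)$ times its integral against $h_0$. In both cases the integral against $h_y$ is nonnegative. Thus, for $y\le\beta$,
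\[
v_\beta(y)\ge e^\beta\frac{\phi_{\kappa'}(y)}{\phi_{\kappa'}(\beta)}\ge\tfrac59(1+\ell)\phi_\kappa(y)\ge\tfrac59\bar w(y).
\]
The last step holds because $d:=(1+\ell)\phi_\kappa-\bar w$ solves $d''-d'-\kappa d=\kappa e^y$ with $d(0)=d'(0)=0$, and is therefore nonnegative. The bound extends to $y>\beta$ because $e^{-y}\bar w(y)$ decreases.
\end{proof}

In the following example, the default of the other subsidiary acts as a last warning.

\begin{prop}\label{warn}
There are a monotone chain with $N=2$ and an $x>0$ such that $\sup_\beta U^\beta(x)<0.573\,V(x)$, where the supremum is over constant barriers.
\end{prop}

\begin{proof}
Let $1+1/\theta=3.6$. Let the other subsidiary default at a time $\xi$ of rate $\kappa=\theta(1+\theta)$, and set $q(0)=\eps$ and $q(1)=1/\eps$. Paying nothing before $\xi$ and everything at $\xi$ earns $\E[e^{-\eps\xi}X^0_\xi]$. As $\eps\downarrow0$ this tends to the right side of \eqref{prophet}, whose slope at $x=0$ is $3.6$.

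On the other hand $T\le\xi+\xi'$, where $\xi'$ is an independent exponential time of mean $\eps$. A constant barrier earns at most $V^\circ_\kappa(x)$ before $\xi$. It pays no lump at $\xi$, and it earns at most $\E L_{\xi'}$ afterwards, which tends to zero with $\eps$. Let $\eps\downarrow0$ and then $x\downarrow0$. By \eqref{classic}, the upper limit of the ratio is at most $3.6^{-10/23}=0.57296\ldots$.
\end{proof}

\subsection{\textit{Main Results for $K$ Levels}}
The natural scale for rounding barriers is
\[
\chi(x):=\int_0^x(e^{u/2}-1)^{-1/2}\,du,\qquad\chi(\infty)=2\pi.
\]

\begin{lem}\label{fit}
For $x\le m(z)$ we have $V'(x,z)-1\le e^{m(z)-x}\big(\chi(m(z))-\chi(x)\big)^2$.
\end{lem}

\begin{proof}
Write $m=m(z)$ and $\psi(y):=(1-e^{-y/2})^4$. Direct differentiation gives
\[
\psi''+\psi'\ge\frac{\psi}{e^{y/2}-1},\qquad(\log\psi)'=2(\chi')^2.
\]
Consider $d(y,z'):=j(y,z')-\psi(y)/\psi(m)$ for $y\in[0,m]$ and $z'\ge z$. By Lemma \ref{mono}, $m(z')\le m$, and $q(z')\le1/(e^{y/2}-1)$ for $0<y<m(z')$. Hence $\A d\le0$ at these points. Also $d=0$ at $y=0$, and $d\ge0$ for $y\ge m(z')$. The minimum principle gives $d\ge0$. Since $\chi'$ decreases, for $0<u\le m$,
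\[
1-j(u,z)\le\log\frac{\psi(m)}{\psi(u)}\le2\chi'(u)\big(\chi(m)-\chi(u)\big).
\]
Insert this in the identity $V'(x,z)-1=\int_x^me^{u-x}(1-j(u,z))\,du$.
\end{proof}

\begin{prop}\label{round}
For $0<\eps\le1/3$ there is a map $\beta$ with at most $11/\sqrt\eps$ values such that $U^\beta(x)\ge(1-3\eps)V(x)$ for all $x$.
\end{prop}

\begin{proof}
Write $k=k(0)$, and recall that $k(z)\le k$ for all $z$.

If $k>\eps^{-2}$, take the constant $\beta=\log(k/\eps)$. Then $V'(\beta,z)\le1+\eps$ by Lemma \ref{shape}. Also $1+\beta\le1+\frac32\log k\le2\sqrt k$ and $s(x)\le V(x)/k$. Thus \eqref{gapineq} gives $V\le(1+\eps)U^\beta+2\eps V$, which suffices.

If $k\le\eps^{-2}$, let $n=\lceil3\log(1/\eps)\rceil$. Form a grid from the integers $0,\dots,n$ and the points at which $\chi$ is a multiple of $\sqrt\eps$. It has at most $2\pi/\sqrt\eps+3\log(1/\eps)+3\le11/\sqrt\eps$ points. Let $\beta(z)$ be the largest grid point not exceeding $m(z)\wedge n$. If $m(z)\ge n$, Lemma \ref{shape} gives $V'(\beta(z),z)\le1+\eps$. Otherwise Lemma \ref{fit} gives $V'(\beta(z),z)\le1+e\eps$. Since $\beta\le m$, the last term of \eqref{gapineq} vanishes, and the claim follows.
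\end{proof}

\begin{prop}\label{quant}
There are absolute constants $c,x>0$ with the following property. For each $K\ge1$ there is a monotone chain with $N=2K+1$ such that $U^\beta(x)\le(1-c/K^2)V(x)$ for every $\beta$ with at most $K$ values.
\end{prop}

\begin{proof}
\emph{Step 1: the chain.} Let each of the $n=2K$ other subsidiaries default at the constant rate $1/(n-1)$. Let $e_l$ be the state in which only $l$ has defaulted. Set $q(0)=1$, $q(e_l)=q_l\in[1,2]$, and $q=2$ in all other states. The total jump rate out of $e_l$ is $1$. Hence the value $V_q$ and the barrier $m_q$ in that state depend only on $q=q_l$, and not on $n$. After two defaults they equal $V_2$ and $m_2$. By Lemma \ref{mono}, all optimal barriers lie in $[m_2,2)$.

Put $c_q:=V_q(2)-2$. The equation $\A V=0$ at $m_q$ reads $qm_q=1+c_2-(q+1)c_q$. The payoff of each fixed strategy is convex in $q\in(0,\infty)$, so $V_q(2)$ is convex and continuous in $q$. Therefore $m_q$ is continuous on $[1,2]$.

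Moreover $m_1>m_2$. Otherwise the nonnegative function $V_1'-V_2'$ and its derivative would vanish at the common barrier. Its left second derivative there would be $1-2=-1$, since $V_q'''(m_q-)=q$, and this is impossible.

We can thus choose $q_1,\dots,q_n$ so that the barriers $m(e_l)$ are equally spaced from $m_2$ to $m_1$. Put $\eta:=(m_1-m_2)/(2n)$, and call $e_l$ \emph{bad} if $|\beta(e_l)-m(e_l)|\ge\eta$. Each value of $\beta$ is within $\eta$ of at most one $m(e_l)$. So at least half of the states $e_l$ are bad.

\emph{Step 2: pointwise losses.} Below $m(z)$, Lemma \ref{mono} gives $V'''=-V''-\G V'\ge qV'\ge1$. Above $m(z)$, the same lemma shows that the sum in \eqref{slack} vanishes. Therefore
\[
V'(y,z)-1\ge\tfrac12\big((m(z)-y)^+\big)^2,\qquad-\A V(y,z)\ge(y-m(z))^+.
\]

\emph{Step 3: the total loss.} Take $x=m_2$. We bound \eqref{gapid} from below, writing $c$ for positive absolute constants. If $\beta(0)\le x/2$, the initial lump contributes at least $c$. Otherwise, until the first jump, $X$ dominates the surplus started and reflected at $x/2$. The total jump rate out of $0$ lies in $[1,2]$, and the destination is uniform and independent of the jump time and of $W$. So, with probability at least $c$, the chain enters a bad state before killing and ruin, with a surplus of at least $x/4$.

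Let $\beta$ and $m$ be the two barriers in that state. The stay there is exponential with rate at most $3$. There are three cases.
\begin{itemize}
\item If $\beta\le x/8$, the lump paid on entry contributes at least $c$.
\item If $x/8<\beta\le m-\eta$, the expected continuous payment during the stay is at least the value at $x/8$ of the constant barrier $\beta$ under killing rate $3$. This value is bounded below for $\beta\in[x/8,2]$. Each unit paid contributes at least $\eta^2/2$.
\item If $\beta\ge m+\eta$, then $X$ dominates the surplus started at $x/4$ and reflected at $m+\eta$. The Green function of the latter, with absorption at zero and killing at rate $3$, is positive and jointly continuous in the end point and the barrier. It is therefore at least $c$ on $[m,m+\eta]\subset[m_2,3]$. The contribution is at least $c\int_m^{m+\eta}(y-m)\,dy$.
\end{itemize}
In every case $V(x)-U^\beta(x)\ge c\eta^2$. Finally, $V(x)\le5$ by Lemma \ref{rep}.
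\end{proof}

\section{Analysis of Barrier Levels: General Intensities}\label{s5}

We now drop monotonicity and assume only $q>\delta$. Then $\E T\le1/\delta$ and $\E T^2\le2/\delta^2$. Lemma \ref{rep}, applied from each initial state, gives $k(z)\le2+1/\delta$.

\subsection{\textit{Strategies with Few Levels}}
Fix $0<\eps\le1/9$, and define
\[
u_0:=1/\eps,\qquad u_{i+1}:=e^{u_i/2}.
\]
Then $u_{i+1}\ge2u_i$ and $u_{i+1}/4\ge e^{u_i/4}$. Hence $u_i\ge4y$ whenever $i\ge\log^*y$. In particular $u_\Lambda\ge4/\delta$.

\begin{prop}\label{tower}
There is a map $\beta$ with at most $\Lambda+3\eps^{-1}\log(1/\eps)+2$ values such that $U^\beta(x)\ge(1-7\eps)V(x)$ for all $x$.
\end{prop}

\begin{proof}
If $k(z)\le u_0^2$, let $\beta(z)$ be the largest multiple of $\eps$ not exceeding $m(z)\wedge(3\log(1/\eps)+\eps)$. If $u_i^2<k(z)\le u_{i+1}^2$, let $\beta(z)=2u_i$. Only indices $i<\Lambda$ occur, so the number of values is as claimed. In all cases Lemma \ref{shape} gives $V'(\beta(z),z)\le e^\eps$.

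Let $\sigma$ be the first time at which $k(Z_t)>u_i^2$. It is independent of $W$. Since $V(X^0_t,Z_t)$ is a nonnegative supermartingale, Lemma \ref{shape} gives
\[
V(x)\ge\E[V(X^0_\sigma,Z_\sigma);\sigma<T]\ge u_i^2\,s(x)\,\Pp(\sigma<T).
\]
The last term of \eqref{gapineq} is thus at most $V(x)\sum_i(1+2u_i)/u_i^2\le6\eps V(x)$. Hence $U^\beta\ge e^{-\eps}(1-6\eps)V\ge(1-7\eps)V$.
\end{proof}

\begin{lem}\label{select}
If $\beta$ takes $n$ values and $2\le K\le n$, then for each $x$ some map $\tilde\beta$ with $K$ values satisfies $U^{\tilde\beta}(x)\ge\frac{K-1}{n-1}U^\beta(x)$.
\end{lem}

\begin{proof}
Split $U^\beta(x)$ according to the level in force at the time of payment. Keep the highest level and the $K-1$ other levels that contribute most. Replace all remaining levels by the highest one.

Since $\tilde\beta\ge\beta$, the reflection formula gives $\tilde D\le D$ up to $\tau$, and ruin occurs no earlier. During a stay that starts at $t_1$ in a state $z$, the amount paid up to time $t$ is $(\max_{[t_1,t]}\hat X-\beta(z)-D(t_1-))^+$. If the level of $z$ is kept, this amount does not decrease when $D$ is replaced by $\tilde D$. So all kept contributions are preserved.
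\end{proof}

\begin{prop}\label{one}
Put $M':=\min\{\Lambda,\,2^{N-1}+\log^*(N/\eps)\}$. With the supremum taken over constant barriers,
\[
V(x)\le\Big(3+\eps^{-2}+\frac{M'}{1-3\eps}\Big)\sup_\beta U^\beta(x).
\]
\end{prop}

\begin{proof}
The process $e^{Y_t}-Y_t-t$ is a martingale. Stop it at $H_\beta\wedge t$ and write $p=\Pp_0(H_\beta<t)$. Then
\[
t(1-p)\le\E_0[H_\beta\wedge t]\le e^\beta p+\E_0[e^{Y_t\wedge\beta}-1]\le e^\beta p+\beta.
\]
Hence
\begin{equation}\label{hit}
e^\beta\Pp_0(H_\beta<t)\ge\frac{t-\beta}{1+te^{-\beta}}\ge t-\beta-t^2e^{-\beta}.
\end{equation}

Let $\Pi$ be the sequence of visited states, and let $t_z$ be the mean holding time in $z$. Given $\Pi$, the lifetime $T$ is a sum of at most $N$ independent exponential times. So $\vartheta:=\E[T\mid\Pi]=\sum_{z\in\Pi}t_z$ and $\E[T^2\mid\Pi]\le2\vartheta^2$.

Put $B:=\sup_\beta v_\beta(0)$. For $u\ge1/\eps$ let $I_u:=[u^2,e^u]$. Applying \eqref{hit} with $\beta=2u$, and using $2/u+2e^{-u}\le3\eps$, we get
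\[
(1-3\eps)\,\E[\vartheta;\vartheta\in I_u]\le B.
\]

We cover the values $\vartheta>\eps^{-2}$ in two ways. Firstly, the intervals $I_{u_0},\dots,I_{u_{\Lambda-1}}$ cover $[\eps^{-2},u_\Lambda^2]$, and $\E[\vartheta;\vartheta>u_\Lambda^2]\le\E T^2/u_\Lambda^2\le1$. Secondly, let $z$ maximize $t_z$ on $\Pi$. If $t_z\ge N\vee\eps^{-2}$, then $\vartheta\in[t_z,t_z^2]\subset I_{\sqrt{t_z}}$, because $u^4\le e^u$ for $u\ge9$. This uses at most $2^{N-1}$ intervals. Otherwise $\vartheta\le N^2\eps^{-2}$, and the first $\log^*(N/\eps)$ intervals $I_{u_i}$ suffice.

It follows that $\E T\le\eps^{-2}+1+M'B/(1-3\eps)$. Since $v_\beta$ is nondecreasing, Lemma \ref{rep} gives $\sup_\beta U^\beta(x)\ge x\vee s(x)B$. It also gives $V(x)\le2x+s(x)\E T$, and the claim follows.
\end{proof}

\subsection{\textit{A Chain That Needs All Its Levels}}

\begin{prop}\label{hard}
Let $\zeta\ge30$ and $1\le n\le\min\{2^{N-1},\Lambda-\log^*(\zeta^4)\}$. There is a chain with $q>\delta$ such that, at $x=\zeta$, every map $\beta$ with at most $K$ values satisfies
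\[
\frac{U^\beta(x)}{V(x)}\le\frac{K+9/\zeta}{n(1-4/\zeta)}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: the chain.} Put $\zeta_0=\zeta$, $\zeta_{i+1}=\exp(\zeta_i^3)$ and $t_i=\zeta_i^2$. The rapid growth gives
\[
\sum_{l<i}t_l\le\zeta_i,\qquad\sum_{l>i}\frac1{t_l}\le\frac1{\zeta t_i}.
\]
Identify $E$ with $\{0,\dots,2^{N-1}-1\}$ through binary expansions, so that every jump increases the label. Let $|i|$ be the number of ones in $i$. Call the states $i<n$ \emph{main}.

Every jump into a main state $i\ge1$ has rate $1/(|i|t_i)$, and every jump into another state has rate $1/(Nt_n)$. In a main state $i$, choose $q(i)$ so that the total exit rate, including killing, is $1/t_i$. Then $q(i)\ge(1-1/\zeta)/t_i$. In the other states put $q=1$. Since $\zeta_{i+1}^4\le\exp(\zeta_i^4)$,
\[
2t_{n-1}\le\zeta_{n-1}^4\le\exp^{(n-1)}(\zeta^4)\le\exp^{(\Lambda-1)}(1)<1/\delta.
\]
So $q>\delta$ everywhere.

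A main state $i$ has $|i|$ predecessors, all of them main. By induction, it is visited with probability $t_0/t_i$, and the expected time spent in it is $t_0$. Thus the event $A_i:=\{Z_{T-}=i\}$ satisfies
\begin{equation}\label{Ai}
(1-1/\zeta)\,t_0/t_i\le\Pp(A_i)\le t_0/t_i.
\end{equation}
The event $A_*$ that the chain jumps out of the main states has probability at most $nt_0/t_n$.

\emph{Step 2: an arbitrary map $\beta$.} Condition on a sequence $\Pi$ of visited states that ends in the main state $i$. Then $T=T'+\xi$, where the entry time $T'$ has mean at most $\zeta_i$, and $\xi$ is an independent exponential time of mean $t_i$. Since $D(t)\le x+L_t$ and $\E L_t\le t+1$,
\begin{equation}\label{crude}
\E[x+L_{T'}\mid\Pi]\le3\zeta_i,\qquad\E[D(T-)\mid\Pi]\le t_i+3\zeta_i.
\end{equation}

Suppose that $\beta(i)<\log\zeta_i$. Without killing, a constant barrier $\beta$ earns $e^\beta s(y)$ from a surplus $y\le\beta$. So the expected payment after $T'$ is at most $\zeta_i$.

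Suppose instead that $\beta(i)\ge\zeta_i^3$. Then $D(T-)\le x+L_{T'}+(L'-\zeta_i^3)^+$, where $L'$ is the maximum of $\hat X-\hat X_{T'}$ on $[T',T]$. The variable $L'$ is exponential with mean at most $2t_i$. Hence the last term has expectation at most $2\zeta_i^2e^{-\zeta_i/2}\le\zeta_i$.

We conclude that $\E[D(T-)\mid\Pi]\le4\zeta_i$ unless
\[
\beta(i)\in[\log\zeta_i,\zeta_i^3)=[\log\zeta_i,\log\zeta_{i+1}).
\]
These intervals are disjoint, so at most $K$ main states satisfy this condition. Given $A_*$, the mean of $T$ is at most $\zeta_n+1$, and the expected payment is at most $3\zeta_n$. By \eqref{Ai} and \eqref{crude},
\[
U^\beta(x)\le t_0\Big(K+\sum_{i<n}\frac4{\zeta_i}+\frac{3n}{\zeta_n}\Big)\le t_0\Big(K+\frac9\zeta\Big).
\]

\emph{Step 3: a good map.} Take $\beta(i)=\zeta_i$ in the main states, and condition on $\Pi$ as above. The barriers increase along $\Pi$, so $D$ is continuous. Up to $T\wedge\tau$, the process $e^{-X_t}-\int_0^te^{-X}\,dD$ is a martingale. The bound \eqref{crude} also applies to the payments made before the end of the stay in any visited state $l$. Therefore
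\[
\Pp(\tau\le T\mid\Pi)\le e^{-\zeta}+\sum_{l\le i}e^{-\zeta_l}(t_l+3\zeta_l)\le\zeta^{-2}.
\]
The final surplus is at most $\zeta_i$. Wald's identity and the Cauchy--Schwarz inequality give
\[
\E[D(T-)\mid\Pi]\ge\E[\xi;\tau>T\mid\Pi]-\zeta_i\ge t_i-\frac{\sqrt2\,t_i}\zeta-\zeta_i\ge t_i\Big(1-\frac3\zeta\Big).
\]
By \eqref{Ai}, $V(x)\ge nt_0(1-4/\zeta)$. Together with Step 2, this proves the proposition.
\end{proof}

\section{Proof of Main Theorems}\label{s6}

By the normalization in Section \ref{s3}, guarantees for single subsidiaries add up to the same guarantee for the group, and each of our examples is realized by a group.

\begin{proof}[Proof of Theorem \ref{T1}]
Part (i) follows from Propositions \ref{static} and \ref{warn}. The left inequality of (ii) is Proposition \ref{quant}. The right inequality is trivial for $K\le20$. For $K>20$, apply Proposition \ref{round} with $\eps=121/K^2$.
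\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Part (ii) is Proposition \ref{tower}.

For the upper bound in (i), apply Proposition \ref{hard} with $n=M-\log^*(\zeta^4)$. Let $M\to\infty$ and then $\zeta\to\infty$. For the lower bound with $K=1$, use Proposition \ref{one}. For fixed $\eps$ we have $M'/M\to1$ as $M\to\infty$, and $\eps$ is arbitrary. For $2\le K\le M$, apply Lemma \ref{select} to the optimal map $m$ and to the map of Proposition \ref{tower}, leaving a map unchanged if it already has at most $K$ values. This gives
\begin{equation}\label{last}
\Gamma_K(N,\delta)\ge\max\Big\{\frac{K-1}{2^{N-1}-1},\ \frac{(1-7\eps)(K-1)}{\Lambda+3\eps^{-1}\log(1/\eps)+1}\Big\},
\end{equation}
which completes (i).

The limit in (iii) exists by monotonicity in $\delta$. The first bound in \eqref{last} holds for every $K\le2^{N-1}$ and gives the left inequality. For the right inequality, take $n=2^{N-1}$ in Proposition \ref{hard}, let $\delta\downarrow0$, and then let $\zeta\to\infty$.
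\end{proof}

\section{Conclusions}

The contagion assumption is not needed for the optimality of modulated barriers, but it decides how far the optimal policy can be simplified. With contagion, the worst-case loss from using $K$ levels has order $K^{-2}$, and the guarantee is uniform in the size of the group and in the discount rate. Without it, the number of levels needed in the worst case has order $\min\{2^{N-1},\log^*(1/\delta)\}$.

Two questions remain. Firstly, we have not determined the exact value of $\Gamma_1$ in $[5/9,0.573)$. Secondly, our theorems count levels and not computing time. The constant barrier of Proposition \ref{static} needs only the single expectation $\E L_T$, but the maps of Propositions \ref{round} and \ref{tower} are built from the optimal solution. It would be useful to construct comparable maps without solving the recursion over all default states.

\appendix
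\section{Verification of \eqref{num}}\label{app}

Integrating $\varphi''-\varphi'=-\gamma\varphi$ against $1$ and against $e^{-u}$ gives
\[
\gamma\int_0^\beta\varphi(u)\,du=-\varphi'(\beta)-1,\qquad\gamma\int_0^\beta e^{-u}\varphi(u)\,du=-e^{-\beta}\varphi'(\beta).
\]
The quantity $e^{-u}\big((\varphi')^2-\varphi\varphi'+\gamma\varphi^2\big)$ is constant, so $\varphi'(\beta)=-\sqrt\gamma\,e^{\beta/2}$. With $\omega=\sqrt{\gamma-1/4}$ we have $\varphi(u)=e^{u/2}\big(\cos\omega u-\sin(\omega u)/(2\omega)\big)$. Therefore
\[
Q_\beta=e^\beta-\frac{e^{\beta/2}}{\sqrt\gamma},\qquad\beta=\frac{\arctan(2\omega)}\omega.
\]
The second formula is read as $\beta=2$ if $\gamma=1/4$, and as $\beta=\operatorname{artanh}(2|\omega|)/|\omega|$ if $\gamma<1/4$.

For fixed $\beta$, the numerator in \eqref{Phi} is affine in $\ell$. The denominator is a product of positive, increasing, convex functions of $\ell$, so it is convex. Hence \eqref{num} holds on an interval of $\ell$ once it holds at both ends. The following five barriers cover $0.8\le\ell\le12$. The values of $\Phi$ are rounded down, and $5/9<0.556$.
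\[
\begin{array}{c|c|c|c|c|c}
\text{range of }\ell&\gamma&\beta&e^\beta&Q_\beta&\Phi\text{ at the two ends}\\ \hline
{[0.8,\,1.75]}&4.25&0.66291&1.94043&1.26473&0.562,\ \ 0.559\\
{[1.75,\,2.6]}&1.06&1.18189&3.26052&1.50668&0.557,\ \ 0.556\\
{[2.6,\,3.5]}&0.5&1.57080&4.81048&1.70871&0.558,\ \ 0.559\\
{[3.5,\,5]}&0.25&2&7.38906&1.95249&0.564,\ \ 0.567\\
{[5,\,12]}&0.09&2.74653&15.58846&2.42772&0.578,\ \ 0.558
\end{array}
\]

For $\ell\ge12$ take $e^\beta=5(1+\ell)$. Since $(e^{-u}\varphi')'=-\gamma e^{-u}\varphi$, the function $\varphi$ decreases on $[0,\beta]$. Hence $Q_\beta\le\beta/(1-e^{-\beta})$, and
\[
\frac{Q_\beta}{1+\ell}\le\frac{5\beta}{e^\beta-1}\le\frac{5\log65}{64}<\frac13.
\]
Thus $\Phi(\ell,\beta)\ge\frac23\cdot\frac{e^\beta}{e^\beta+\ell}\ge\frac23\cdot\frac56=\frac59$.

\begin{thebibliography}{99}

\bibitem{ABGMW} R.~Alijani, S.~Banerjee, S.~Gollapudi, K.~Munagala and K.~Wang, \emph{Predict and match: prophet inequalities with uncertain supply}, arXiv:2001.06779 (2020).

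\bibitem{AT} S.~Asmussen and M.~Taksar, \emph{Controlled diffusion models for optimal dividend pay-out}, Insurance: Mathematics and Economics, 20 (1997), pp.~1--15.

\bibitem{BC} M.~Brown and N.~R.~Chaganty, \emph{On the first passage time distribution for a class of Markov chains}, The Annals of Probability, 11 (1983), pp.~1000--1008.

\bibitem{CY} A.~Cohen and V.~R.~Young, \emph{Optimal dividend problem: asymptotic analysis}, arXiv:2007.10834 (2020).

\bibitem{DE} T.~De Angelis and E.~Ekstr\"om, \emph{The dividend problem with a finite horizon}, The Annals of Applied Probability, 27 (2017), pp.~3525--3546.

\bibitem{DF} B.~De Finetti, \emph{Su un'impostazione alternativa della teoria collettiva del rischio}, Transactions of the XVth International Congress of Actuaries, 2 (1957), pp.~433--443.

\bibitem{FSZ} G.~Ferrari, P.~Schuhmann and S.~Zhu, \emph{Optimal dividends under Markov-modulated bankruptcy level}, arXiv:2111.03724 (2021).

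\bibitem{GMS} G.~Giambartolomei, F.~Mallmann-Trenn and R.~Saona, \emph{IID prophet inequality with random horizon: going beyond increasing hazard rates}, arXiv:2407.11752 (2024).

\bibitem{HKS} M.~T.~Hajiaghayi, R.~Kleinberg and T.~Sandholm, \emph{Automated online mechanism design and prophet inequalities}, Proceedings of AAAI (2007), pp.~58--65.

\bibitem{JP} Z.~Jiang and M.~Pistorius, \emph{Optimal dividend distribution under Markov regime switching}, Finance and Stochastics, 16 (2012), pp.~449--476.

\bibitem{JLYY} Z.~Jin, H.~Liao, Y.~Yang and X.~Yu, \emph{Optimal dividend strategy for an insurance group with contagious default risk}, Scandinavian Actuarial Journal, 2021(4), pp.~335--361. Numbering refers to arXiv:1909.09511.

\bibitem{KM} S.~Karlin and J.~McGregor, \emph{Coincidence probabilities}, Pacific Journal of Mathematics, 9 (1959), pp.~1141--1164.

\bibitem{KRS} J.~Keppo, M.~Reppen and H.~M.~Soner, \emph{Discrete dividend payments in continuous time}, arXiv:1805.05077 (2018).

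\bibitem{QJL1} M.~Qiu, Z.~Jin and S.~Li, \emph{Optimal dividend strategies with reinsurance under contagious systemic risk}, SIAM Journal on Control and Optimization, 60 (2022), pp.~1269--1293.

\bibitem{QJL2} M.~Qiu, Z.~Jin and S.~Li, \emph{Optimal risk sharing and dividend strategies under default contagion: a semi-analytical approach}, Insurance: Mathematics and Economics, 113 (2023), pp.~1--23.

\bibitem{SC} L.~R.~Sotomayor and A.~Cadenillas, \emph{Classical and singular stochastic control for the optimal dividend policy when there is regime switching}, Insurance: Mathematics and Economics, 48 (2011), pp.~344--354.

\end{thebibliography}

\end{document}
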